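# Random forward models in Bayesian inverse problems beyond the Lyapunov time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian inference for the parameter and trajectory of a smooth finite-dimensional dynamical system, observed in Gaussian noise over a window of length $T$, when the dynamics is replaced by a random approximation. The usual posterior error bounds grow exponentially in $T$. Assuming that the initial state has a mildly regular prior density, we prove a bound that is polynomial in $T$ and in a quantile of a computable shadowing condition number. The error is averaged over data from the exact Bayesian model, and is measured in total variation for the parameter and in a Wasserstein sense for the trajectory. Three consequences follow. Polynomially small time steps suffice for the Lorenz equations near their classical parameters, for priors supported near the attractor and away from the strong stable curve of the origin. Polynomially small model error suffices for the logistic family with an absolutely continuous parameter prior. Subexponentially small steps suffice for smooth volume-preserving flows with bounded orbits. For the Lorenz equations, a randomised model needs $O(\log T)$ bits of state, while a deterministic one needs at least a constant multiple of $T$.

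**Keywords:** Bayesian inverse problem, random forward model, probabilistic numerics, chaos, shadowing, Lorenz attractor.

**2020 Mathematics Subject Classification:** 62F15, 37C50, 37D45, 65L70, 65P20.

## 1. Introduction

Inference for dynamical systems is almost always carried out with an approximate forward model. The standard justification is a stability theorem, which transfers the forward error to the posterior (Stuart, 2010). For a chaotic system the forward error grows exponentially. With time step $\tau$, this justification therefore expires after a time of order $\log(1/\tau)$, although data records are often far longer.

This paper asks whether the approximate posterior remains correct after the approximate trajectories have ceased to be.

Lie, Sullivan and Teckentrup (2018) proved Hellinger error bounds for the *sample* and *marginal* posteriors associated with a general random forward model. Motivated by data assimilation, they applied these bounds to the randomised integrators of Conrad et al. (2017). Their constants contain a Gronwall factor and negative powers of the evidence, so they deteriorate exponentially with $T$. They also observed that the constants can rarely be computed. Later general stability bounds retain the dependence on the evidence and on the pointwise misfit error (Sprungk, 2020; Cvetković and Lie, 2025). Long-time results of other kinds concern consistency with the exact likelihood for Gibbs or uniformly hyperbolic systems (McGoff et al., 2015, 2019), or misspecified filters under contraction assumptions (González et al., 2026).

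Shadowing theory offers a different starting point. A computed orbit lies near some exact orbit if the linearised orbit equation has a moderate right inverse (Chow and Palmer, 1992; Coomes et al., 1995). Experiments suggest that this persists for polynomially long times (Hammel et al., 1987). However, Bayes' formula depends on the *probabilities* of orbits, and shadowing orbits can be statistically atypical (Chandramoorthy and Wang, 2021). Stability of orbit statistics is well understood under uniform hyperbolicity (Kifer, 1988; Ornstein and Weiss, 1991), which standard test problems lack. Geometric Lorenz attractors generally do not even have the shadowing property (Komuro, 1985).

We show that exact and approximate orbits can be matched by a map that nearly preserves the volume of initial conditions. This gives a non-asymptotic posterior bound that contains neither the evidence nor a Gronwall factor, and that assumes no hyperbolicity or ergodicity. Its condition number is the one from shadowing theory, and we prove that this number is of polynomial size with high probability for the Lorenz and logistic families. To our knowledge, these are the first polynomial accuracy requirements for posteriors in these families.

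Section 2 fixes notation and Section 3 states the general theorems. Section 4 treats randomised integration of volume-preserving and Lorenz-like flows. Section 5 treats the logistic family and finite-precision models. Proofs are in the appendix that follows the references.

## 2. Setup and notation

### 2.1. Bayesian inverse problems for trajectories

Let $\Theta$ be a Polish space. The unknown $(\theta,x_0)\in\Theta\times\mathbb R^d$ has prior $\pi(d\theta)\rho_\theta(x_0)\,dx_0$. It determines the *exact path* $x=(x_0,\dots,x_T)$ by
$$x_{k+1}=F_\theta(x_k),\qquad 0\le k<T.$$
Paths carry the Euclidean norm $|\cdot|$ of $\mathbb R^{d(T+1)}$, and $\|\cdot\|$ is the operator norm. All maps are assumed jointly measurable.

The data are $y=O(x)+\eta$, where $\eta\sim\mathcal N(0,\Gamma)$ is independent of the unknown. We assume that
$$|\Gamma^{-1/2}(O(x)-O(z))|\le\ell\,|x-z|$$
for some $\ell\ge1$ independent of $T$. This covers observing a fixed Lipschitz function of each $x_k$ in i.i.d. Gaussian noise.

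A *random forward model* produces a path $z$ by
$$z_0=x_0,\qquad z_{k+1}=\widetilde F_{\theta,k}(z_k;\omega),$$
where $\omega$ is independent of $(\theta,x_0,\eta)$. Deterministic approximations are a special case.

Let $Q$ be the law of $(\theta,x)$, let $Q^{\rm S}$ be the law of $(\theta,z)$ given $\omega$, and let $Q^{\rm M}=\mathbb E_\omega Q^{\rm S}$. Weighting these laws by $\exp(-\frac12|\Gamma^{-1/2}(y-O(\cdot))|^2)$ and normalising gives the exact posterior $\mu$, the *sample posterior* $\mu^{\rm S}$ and the *marginal posterior* $\mu^{\rm M}$. Their marginals on the parameter and initial state are the measures of Lie et al. (2018).

### 2.2. Distances between posteriors

Let $\mathcal W$ be the Wasserstein distance, that is, the least expected cost of a coupling, for the metric
$$\varrho\big((\theta,x),(\theta',z)\big)=\begin{cases}\min\{1,|x-z|\},&\theta=\theta',\\ 1,&\theta\ne\theta'.\end{cases}$$
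The $\theta$-marginals of two measures satisfy $d_{\rm H}^2\le d_{\rm TV}\le\mathcal W$, where $d_{\rm H}$ is the Hellinger distance. More generally, $\mathcal W$ bounds the difference in expectation of any $[0,1]$-valued function that is measurable in $\theta$ and $1$-Lipschitz in the path. This includes forecasts, since $O$ may ignore the end of the window.

We study the errors
$$\mathcal E^{\rm S}=\mathbb E_{y,\omega}\,\mathcal W(\mu,\mu^{\rm S}),\qquad \mathcal E^{\rm M}=\mathbb E_y\,\mathcal W(\mu,\mu^{\rm M}),\qquad \mathcal E=\max\{\mathcal E^{\rm S},\mathcal E^{\rm M}\},$$
where $y$ is generated from the prior and the *exact* dynamics.

One cannot also ask for total variation accuracy in $x_0$. Take $F(x)=2x$ and $\widetilde F(x)=2x+\delta$, with a Gaussian prior and full observations. The two posteriors of $x_0$ have width of order $2^{-T}$ and are about $\delta$ apart.

## 3. Well-posed Bayesian inverse problems on long time windows

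### 3.1. Smooth random forward models

**Assumption 3.1.**

(a) There is $C_0\ge0$ such that $\int\inf_{|u'-u|\le\varepsilon}\rho_\theta(u')\,du\ge1-C_0\varepsilon$ for all $\theta$ and all $\varepsilon>0$.

(b) There are a Borel set $\mathcal X\subset\mathbb R^d$ and $M\ge1$ such that every $F_\theta$ is $C^2$, with $\|D^2F_\theta\|\le M$, on $\mathcal D=\{u:\operatorname{dist}(u,\mathcal X)<1\}$.

Part (a) holds for a fixed nondegenerate Gaussian density, a uniform density on a box, or a compactly supported Lipschitz density. It excludes an exactly known initial state.

Model error is measured over single steps. If $\widetilde F_{\theta,k}$ is $C^2$ on $\mathcal D$ with second derivative bounded by $M$, put
$$\delta_k=\sup_{\mathcal D}\max\big\{|\widetilde F_{\theta,k}-F_\theta|,\ \|D\widetilde F_{\theta,k}-DF_\theta\|\big\}.$$
Otherwise put $\delta_k=\infty$. Let $\delta=(T^{-1}\sum_{k<T}\delta_k^2)^{1/2}$.

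Along an exact path, define the surjective linear map $L:\mathbb R^{d(T+1)}\to\mathbb R^{dT}$ by
$$(Le)_k=e_{k+1}-DF_\theta(x_k)e_k.$$
Write $L^+=L^{\mathsf T}(LL^{\mathsf T})^{-1}$. The *shadowing condition number* is
$$\kappa_T(\theta,x_0)=\|L^+\|=\sup_{|g|=1}\min\{|e|:Le=g\},$$
with the convention that $\kappa_T=\infty$ if the path leaves $\mathcal X$. Define $\widetilde\kappa_T$ in the same way from the approximate path and the maps $\widetilde F_{\theta,k}$, with $\widetilde\kappa_T=\infty$ if $\delta=\infty$.

No initial condition is imposed on $e$, so unstable directions can be solved backwards in time. In the example of Section 2.2, $\kappa_T\le1$.

**Theorem 3.2 (Shadowing in distribution).** *Suppose that Assumption 3.1(b) holds. Fix $\theta$, $\omega$ and $K\ge1$ with*
$$\Delta:=12\,dMK^2T\delta<1.$$
*There is an injective $C^1$ map $h$, defined on an open set containing $G=\{x_0:\kappa_T\le K\}$, such that for every $x_0\in G$:*

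*(a) the approximate path from $h(x_0)$ is within $2K\sqrt T\delta$ of the exact path from $x_0$;*

*(b) $e^{-\Delta}\le\det Dh(x_0)\le e^{\Delta}$.*

Part (a) is a finite-time shadowing statement of the classical kind. Injectivity and part (b) are what allow probabilities to be compared.

**Theorem 3.3 (Convergence of the sample and marginal posteriors).** *Under Assumption 3.1, for all $T\ge1$ and $K\ge1$,*
$$\mathcal E\le3\ell\Big(\mathbb P[\kappa_T>K]+\mathbb E\min\{1,\,C_*K^2T\delta\}\Big),\qquad C_*=12dM+2C_0+2.\tag{3.1}$$
*The same bound holds with $\widetilde\kappa_T$ in place of $\kappa_T$.*

The probability in (3.1) is a prior probability. If $\kappa_T$ is bounded uniformly in $T$ and the unknown, as under a uniform exponential dichotomy, the error is $O(T\,\mathbb E\delta)$ however large the Lyapunov exponents are.

The second form can be evaluated without solving the exact model, given one-step bounds on $M$ and $\delta$. Indeed, $\widetilde\kappa_T^{-2}$ is the least eigenvalue of a block tridiagonal matrix assembled along a computed path. Comparing it with $K^{-2}$ costs one Cholesky factorisation, or $O(Td^3)$ operations, per prior sample.

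Dependence on $\kappa_T$ is unavoidable, for every system.

**Proposition 3.4.** *Suppose that Assumption 3.1(b) holds and that exact paths almost surely stay in $\mathcal X$. Let $\widetilde F_{\theta,k}=F_\theta+\sigma\xi_k$, with independent standard Gaussian $\xi_k$. For fixed $T$,*
$$\liminf_{\sigma\to0}\sigma^{-1}\min\{\mathcal E^{\rm S},\mathcal E^{\rm M}\}\ge\sqrt{2/\pi}\;\mathbb E\,\kappa_T.$$

### 3.2. Rough surrogates

Emulators and floating-point codes need not approximate derivatives. Randomisation removes this requirement for the marginal posterior.

**Corollary 3.5.** *Suppose that Assumption 3.1 holds, and let $\widehat F_\theta$ be measurable with $|\widehat F_\theta-F_\theta|\le\delta_0$ on $\mathcal D$. Let $\widetilde F_{\theta,k}=\widehat F_\theta+\sigma\xi_k$, with $\sigma>0$ and independent standard Gaussian $\xi_k$. For all $K\ge1$,*
$$\mathcal E^{\rm M}\le3\ell\Big(\mathbb P[\kappa_T>K]+C_*\sqrt d\,K^2T\sigma+\frac{\sqrt T\,\delta_0}{2\sigma}\Big).$$

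## 4. Application: probabilistic integration of chaotic flows

Throughout this section, Assumption 3.1(a) holds, $\Theta\subset\mathbb R^m$ is compact, and $f_\theta(u)$ is smooth in $(\theta,u)$. The equation $\dot u=f_\theta(u)$ has a flow $\varphi^t_\theta$ defined for all $t\ge0$, and $F_\theta=\varphi_\theta^1$. We assume that orbits drawn from the prior remain in a compact set $\mathcal X$ for all positive times.

Let $\Psi^\tau_\theta$ be an explicit Runge–Kutta method of order $q\ge1$, with step $\tau=1/N$. Each map $\widetilde F_{\theta,k}$ consists of $N$ steps of
$$Z_{j+1}=\Psi^\tau_\theta(Z_j)+\xi_j.$$
The $\xi_j$ are independent and centred, with $\mathbb E|\xi_j|^2\le\tau^{2p+1}$ for some $p>0$. Taking $\xi_j=0$ and $p=q$ gives the deterministic method.

**Proposition 4.1.** *There are $C,\tau_0>0$ such that, for all $\tau\le\tau_0$, $T\ge1$ and $K\ge1$,*
$$\mathcal E\le3\ell\big(\mathbb P[\kappa_T>K]+CK^2T\,\tau^{\min\{p,q\}}\big).$$

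### 4.1. Volume-preserving flows

**Theorem 4.2.** *Suppose in addition that $\operatorname{div}f_\theta=0$ for all $\theta$. Then $\limsup_{T\to\infty}T^{-1}\log\kappa_T\le0$ almost surely. Consequently, for every $\varepsilon>0$, steps $\tau\le e^{-\varepsilon T}$ give $\mathcal E\to0$ as $T\to\infty$.*

By a diagonal argument, some sequence of steps $\tau=e^{-o(T)}$ suffices. The theorem covers Hamiltonian systems in which regular and chaotic motion coexist. It gives no rate for the $o(T)$ term.

### 4.2. Lorenz-like flows

**Assumption 4.3.** The set $\mathcal X$ is forward invariant for every $\theta$, and the following hold.

(a) There is an invariant field of subspaces $E^s_\theta(u)$ of codimension two, continuous on $\Theta\times\mathcal X$. Let $B^t$ be the map that $D\varphi^t_\theta$ induces on $\mathbb R^d/E^s\cong(E^s)^\perp$. For some $C,\lambda>0$ and all $t\ge0$, uniformly on $\Theta\times\mathcal X$,
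$$\|D\varphi^t|_{E^s}\|\le Ce^{-\lambda t},\qquad \|D\varphi^t|_{E^s}\|\,\|(B^t)^{-1}\|\le Ce^{-\lambda t},\qquad |\det B^t|\ge C^{-1}e^{\lambda t}.$$

(b) $Df_\theta$ is invertible at every zero of $f_\theta$ in $\mathcal X$.

(c) The densities $\rho_\theta$ are uniformly bounded. They are supported in a compact set $\mathcal X_0\subset\operatorname{int}\mathcal X$ on which $f_\theta(u)\notin E^s_\theta(u)$ for all $\theta$.

Parts (a) and (b) express singular hyperbolicity on a trapping region (Morales et al., 2004). The Lorenz attractor at the parameters $(10,28,8/3)$ is singular hyperbolic (Tucker, 2002). Its stable bundle extends to a trapping neighbourhood by an invariant cone construction (Araújo and Melbourne, 2017), and the strict cone inequalities persist under small changes of the parameters.

Thus (a) and (b) hold for the Lorenz equations when $\Theta$ is a small neighbourhood of the classical values. Part (c) then keeps the initial state away from the origin and its strong stable curve. Later states may come arbitrarily close to the origin.

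**Theorem 4.4 (Polynomial well-posedness for Lorenz-like flows).** *Under Assumption 4.3 there are $C,a>0$ such that*
$$\mathbb P[\kappa_T>K]\le CT\,(T/K)^a\qquad\text{for all }T,K\ge1.\tag{4.1}$$
*Hence, with $\alpha=a/(2+a)$, for all $T\ge1$ and $\tau\le\tau_0$,*
$$\mathcal E\le C\ell\,T^3\,\tau^{\alpha\min\{p,q\}}.\tag{4.2}$$

A given step $\tau$ is therefore reliable on windows whose length is a positive power of $1/\tau$. The proof bounds $\kappa_T$ by the closest approach to an equilibrium, and uses area expansion to show that close approaches are polynomially rare.

## 5. Application: logistic maps and finite-precision models

### 5.1. The logistic family

The family $F_\theta(u)=\theta u(1-u)$ is a standard example of irregular likelihoods (Berliner, 1991). Periodic windows are dense in its parameter range, while chaotic parameters have positive measure. An arbitrarily small perturbation can therefore change the long-run dynamics completely.

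**Theorem 5.1.** *Let $\pi$ be absolutely continuous on $[2,4]$. Let the $\rho_\theta$ be supported in $\mathcal X=[0,1]$ and satisfy Assumption 3.1(a). Then $\kappa_T=O(T^{21/4})$ almost surely. Consequently, for fixed $M\ge8$, random forward models with $\mathbb E\delta=O(T^{-12})$ satisfy $\mathcal E\to0$ as $T\to\infty$.*

### 5.2. Finitely many states

The definitions of Section 2 also make sense when the initial state is rounded. A model that stores its state in $b$ bits has at most $2^b$ paths for each $\theta$ and $\omega$. Rounding effects in chaotic simulations have been studied numerically, for example by Ah-Weng and Coveney (2026). The next result shows that averaging over model randomness reduces the required storage exponentially.

**Theorem 5.2.** *In the setting of Section 4, suppose that Assumption 4.3 holds. There are $C,c>0$, independent of $T$, with the following properties.*

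*(a) For each $\varepsilon\in(0,1/2)$ there is a model with $\mathcal E^{\rm M}\le\varepsilon$ of the form*
$$\hat z_0=[x_0],\qquad \hat z_{k+1}=\big[(\Psi^\tau_\theta)^N(\hat z_k)+\sigma\xi_k\big].$$
*Here the $\xi_k$ are independent standard Gaussians, $N\le(T/\varepsilon)^C$, and $[\cdot]$ rounds to a set of at most $(T/\varepsilon)^C$ points.*

*(b) Every model with at most $2^b$ paths for each $\theta$ and $\omega$ has $\mathcal E^{\rm S}\ge c\,(1-C2^be^{-\lambda T})$.*

Thus $O(\log(T/\varepsilon))$ bits of state suffice for the marginal posterior. The sample posterior, and in particular any deterministic model, needs $b\ge\lambda T/\log2-O(1)$ to reach an error below $c/2$. This lower bound concerns the joint posterior of parameter and path.

## 6. Concluding remarks

Sensitivity to initial conditions does not by itself make a Bayesian inverse problem sensitive to model error. When the initial state is uncertain, most of the forward error is absorbed by a change of initial state that nearly preserves the prior. The remaining error is governed by $\kappa_T$, which is polynomial with high probability for the Lorenz and logistic problems considered here.

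The bounds are averages over data, not statements about each fixed $y$. The exponents in Theorems 4.4 and 5.1 have not been optimised. We do not claim polynomial growth of $\kappa_T$ for general chaotic systems. It would be valuable to determine its growth for high-dimensional models used in data assimilation, and the second form of Theorem 3.3 makes this accessible to computation.

## Appendix: Proofs of Results

We omit $\theta$ when it is fixed. Constants $C,c>0$ may change from line to line and never depend on $T$.

### Proof of Theorem 3.2

We deform one model into the other, in the manner of Moser (1965). The velocity is the minimum-norm correction familiar from least squares shadowing (Wang et al., 2014). The Jacobian is computed on the whole path space, where no long products of derivatives appear.

*Step 1: the deformation.* Put $g_k=\widetilde F_k-F$ and $F^s_k=F+sg_k$ for $s\in[0,1]$. Then $\|D^2F_k^s\|\le M$ on $\mathcal D$. For arbitrary $x\in\mathcal D^{T+1}$, define
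$$R_s(x)=\big(x_{k+1}-F^s_k(x_k)\big)_{k<T},\qquad L_s=DR_s,\qquad g(x)=\big(g_k(x_k)\big)_{k<T},\qquad V_s=L_s^+g.$$
The map $L_s$ is always surjective, so $V$ is $C^1$. Along a solution of $x'(s)=V_s(x(s))$,
$$\frac{d}{ds}R_s(x(s))=L_sV_s-g=0.\tag{A.1}$$

Start from the exact path of some $x_0\in G$. As long as $\|L_s^+\|\le2K$, we have $|V_s|\le2K\sqrt T\delta<1/6$, so the solution stays in a compact subset of $\mathcal D^{T+1}$. Moreover,
$$\|L_s(x(s))-L_0(x(0))\|\le\max_k\delta_k+M|x(s)-x(0)|\le3MK\sqrt T\delta<\frac1{4K}.$$
The least singular value of $L_s$ therefore stays above $3/(4K)$. By continuity, the solution exists on $[0,1]$ and $\|L_s^+\|\le2K$ throughout.

By (A.1), $x(1)$ is an approximate path. Let $h(x_0)$ be its initial state. This proves (a).

The same definition gives a $C^1$ map on the open set of all $x_0$ whose exact path lies in $\mathcal D^{T+1}$ and whose deformation exists up to $s=1$. It is injective, because $h(x_0)$ determines $x(1)$, which determines $x(0)$.

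*Step 2: the Jacobian.* Let $\mathcal T$ be the map $x(0)\mapsto x(1)$ on path space. The coordinate map $H_s(x)=(x_0,R_s(x))$ has a unit triangular derivative. By (A.1), $H_1\circ\mathcal T\circ H_0^{-1}$ preserves the second coordinate, and it sends $(x_0,0)$ to $(h(x_0),0)$. Its derivative is thus block triangular. Liouville's formula gives
$$\det Dh(x_0)=\det D\mathcal T(x(0))=\exp\int_0^1\operatorname{div}V_s(x(s))\,ds.$$

*Step 3: the divergence.* Drop the index $s$. The derivative of $L$ in direction $e$ is given by $L'[e]v=-(D^2F^s_k(x_k)[e_k,v_k])_k$, which is symmetric in $e$ and $v$. Differentiating $V=L^{\mathsf T}(LL^{\mathsf T})^{-1}g$ and using this symmetry,
$$DV\,e=L^+Dg\,e-L^+L'[V]e+(I-L^+L)\,L'[e]^{\mathsf T}(LL^{\mathsf T})^{-1}g.$$
We bound the three traces using $|\operatorname{tr}(AB)|\le\|A\|\,\|B\|_1$, where $\|\cdot\|_1$ is the nuclear norm.

- Since $\|Dg\|_1\le d\sum_k\delta_k\le dT\delta$, the first trace is at most $2KdT\delta$ in modulus.
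- Since $\|L'[V]\|_1\le dM\sum_{k<T}|V_k|\le2dMKT\delta$, the second is at most $4dMK^2T\delta$.
- The orthogonal projection $I-L^+L$ has rank $d$, and $e\mapsto L'[e]^{\mathsf T}w$ has norm at most $M|w|$. Hence the third is at most $4dMK^2\sqrt T\delta$.

The sum is at most $\Delta$, which proves (b). ∎

### Proof of Theorem 3.3

Averaging over the data removes the evidence, through the following coupling estimate.

**Lemma A.1.** *Let $Q,Q'$ be laws of parameter and path, with posteriors $\mu,\mu'$. If $y$ is generated under $Q$, then $\mathbb E_y\mathcal W(\mu,\mu')\le3\ell\,\mathcal W(Q,Q')$.*

*Proof.* Let $\phi_x$ be the density of $\mathcal N(O(x),\Gamma)$, and let $Z,Z'$ be the data densities under $Q,Q'$. Let $\gamma$ couple $Q$ and $Q'$. The measure
$$\frac{\min\{\phi_x(y),\phi_z(y)\}}{\max\{Z(y),Z'(y)\}}\,\gamma$$
has marginals dominated by $\mu$ and $\mu'$. Completing it to a coupling and using $\varrho\le1$ gives
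$$Z\,\mathcal W(\mu,\mu')\le\max\{Z,Z'\}-\int(1-\varrho)\min\{\phi_x,\phi_z\}\,d\gamma.$$
Put $t=d_{\rm TV}(\phi_x,\phi_z)$, so that $t\le\ell\varrho$. We have $\int\min\{\phi_x,\phi_z\}\,dy=1-t$ and $\int\max\{Z,Z'\}\,dy\le1+\int t\,d\gamma$. Integrating in $y$ gives
$$\mathbb E_y\mathcal W(\mu,\mu')\le\int(2t+\varrho)\,d\gamma\le3\ell\int\varrho\,d\gamma.\qquad∎$$

Now fix $\theta,\omega$ with $C_*K^2T\delta<1$, and put $\varepsilon=2K\sqrt T\delta$. With $h$ from Theorem 3.2, consider the measure
$$\mathbf 1_G(u)\min\{\rho(u),\ \rho(h(u))\det Dh(u)\}\,du.$$
It is dominated by $\rho$. So is its image under $h$, by injectivity and change of variables. Since $|h(u)-u|\le\varepsilon$ on $G$, its mass is at least
$$e^{-\Delta}\int_G\inf_{|u'-u|\le\varepsilon}\rho(u')\,du\ge1-\mathbb P[\kappa_T>K\mid\theta]-C_0\varepsilon-\Delta.$$

On this mass, pair the exact path from $u$ with the approximate path from $h(u)$. Couple the remaining mass arbitrarily. The expected cost is at most
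$$\mathbb P[\kappa_T>K\mid\theta]+C_0\varepsilon+\Delta+\varepsilon\le\mathbb P[\kappa_T>K\mid\theta]+C_*K^2T\delta.$$
If $C_*K^2T\delta\ge1$, we bound the cost by $1$ instead.

Optimal transport cost is convex under mixtures, so
$$\mathcal W(Q,Q^{\rm M})\le\mathbb E_\omega\mathcal W(Q,Q^{\rm S})\le\mathbb P[\kappa_T>K]+\mathbb E\min\{1,C_*K^2T\delta\}.\tag{A.2}$$
Lemma A.1 gives (3.1).

The proof of Theorem 3.2 did not use that $F$ is independent of $k$. We may therefore exchange the two models in the derivation of (A.2), which gives the bound with $\widetilde\kappa_T$. ∎

### Proof of Proposition 3.4

Fix $(\theta,x_0,\xi)$, so that $z=x+O(\sigma)$. If $x'$ is an exact path with $|z-x'|\le|z-x|$, Taylor expansion of the orbit equations gives $\sigma\xi=L(z-x')+O(\sigma^2)$. Since $L^+L$ is an orthogonal projection, the distance $d_\sigma$ from $z$ to the set of exact paths for $\theta$ satisfies
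$$d_\sigma\ge\sigma|L^+\xi|-O(\sigma^2).$$

The exact posterior is carried by exact paths. Each of the two errors is therefore at least
$$\mathbb E\int\min\{1,d_\sigma\}\,\phi_z(y)\,\frac{Z(y)}{Z_\sigma(y)}\,dy,$$
where $Z_\sigma$ is the data density under $Q^{\rm S}$ or $Q^{\rm M}$ respectively. As $\sigma\to0$, we have $\phi_z\to\phi_x$, and $Z_\sigma\to Z$ by dominated convergence. By Fatou's lemma, the lower limit after division by $\sigma$ is at least $\mathbb E|L^+\xi|$. Keeping only the top singular direction of $L^+$ gives $\mathbb E|L^+\xi|\ge\sqrt{2/\pi}\,\mathbb E\kappa_T$. ∎

### Proof of Corollary 3.5

Let $F^\circ$ equal $F$ on $\mathcal D$ and $\widehat F$ elsewhere. The model $F^\circ+\sigma\xi_k$ has $\delta_k=\sigma|\xi_k|$, so $\mathbb E\delta\le\sigma\sqrt d$.

By the chain rule, the relative entropy between its path law and that of $\widehat F+\sigma\xi_k$ is at most $T\delta_0^2/(2\sigma^2)$. Pinsker's inequality, the bound $\mathcal W\le d_{\rm TV}$ and (A.2) give
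$$\mathcal W(Q,Q^{\rm M})\le\mathbb P[\kappa_T>K]+C_*\sqrt d\,K^2T\sigma+\frac{\sqrt T\,\delta_0}{2\sigma}.\tag{A.3}$$
Apply Lemma A.1. ∎

### Proof of Proposition 4.1

Work on a large ball whose interior contains all exact solutions from $\overline{\mathcal D}$ up to time one. There, uniformly in $\theta$,
$$\Psi^\tau-\varphi^\tau=O(\tau^{q+1})\ \text{ in }C^1,\qquad \Psi^\tau-\mathrm{id}=O(\tau)\ \text{ in }C^2.$$
Within the $k$th unit interval, let $S_j$ be the partial sums of the noise, and put $\zeta_k=\max_{j\le N}|S_j|$. Doob's inequality gives $\mathbb E\zeta_k^2\le4\tau^{2p}$.

The sequence $w_j=Z_j-S_j$ satisfies $w_{j+1}=\Psi^\tau(w_j)+O(\tau\zeta_k)$. If $\tau$ and $\zeta_k$ are at most a small constant $c$, the discrete Gronwall inequality keeps the iterates in the ball and gives
$$|Z_j-\varphi^{j\tau}(Z_0)|\le C(\tau^q+\zeta_k).$$
It follows that
$$D\Psi^\tau(Z_j)=D\varphi^\tau(\varphi^{j\tau}Z_0)+O\big(\tau(\tau^q+\zeta_k)\big).$$
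Multiplying these $N$ matrices, each of the form $I+O(\tau)$, bounds the error in the first derivative by $C(\tau^q+\zeta_k)$. The second derivative of $\widetilde F_k$ is a sum of $N$ terms of size $O(\tau)$.

For a suitable fixed $M$ we therefore have $\delta_k\le C(\tau^q+\zeta_k)$ whenever $\zeta_k\le c$. Finally, $\mathbb P[\max_k\zeta_k>c]\le C\sqrt T\tau^p$. Substitution in (3.1) completes the proof. ∎

### Proof of Theorem 4.2

The points whose forward $F$-orbits stay in $\mathcal X$ form a compact set. The injective, volume-preserving map $F$ sends this set into itself, so Lebesgue measure restricted to it is finite and invariant.

By the theorem of Oseledets (1968), for almost every $x_0$ there are a basis $u_1,\dots,u_d$ and numbers $\lambda_i$ with
$$k^{-1}\log|DF^k(x_0)u_i|\to\lambda_i,\qquad \sum_i\lambda_i=\lim_k k^{-1}\log|\det DF^k(x_0)|=0.$$
Let $U_k$ be the matrix with columns $e^{-\lambda_ik}DF^k(x_0)u_i$. Its determinant is constant and $\|U_k\|\le e^{o(k)}$. Hence $\|U_k^{-1}\|\le e^{o(k)}$.

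Substituting $e_k=U_kw_k$ turns $Le=g$ into
$$w_{k+1}-\operatorname{diag}(e^{\lambda_i})\,w_k=U_{k+1}^{-1}g_k.$$
Solve the components with $\lambda_i\le0$ forwards from zero at time $0$, and the others backwards from zero at time $T$. The resulting solution matrices have entries of modulus at most one. Thus
$$\kappa_T\le(T+1)\max_{k\le T}\|U_k\|\,\max_{k\le T}\|U_k^{-1}\|\le e^{o(T)}.$$
For the last assertion, apply Proposition 4.1 with $K=\exp(\varepsilon\min\{p,q\}T/3)$. ∎

### Proof of Theorem 4.4

All constants in this proof are uniform in $\theta$. Let $L_f\ge1$ bound $\|Df\|$ on the convex hull of $\mathcal X$. Decompose vectors orthogonally as $v=v^s+v^\perp$ with $v^s\in E^s(u)$, and define the cone
$$\mathcal C_R(u)=\{v:|v^s|\le R|v^\perp|\}.$$

In this decomposition $D\varphi^t$ is block triangular, with diagonal blocks $D\varphi^t|_{E^s}$ and $B^t$. Variation of constants and the second inequality of Assumption 4.3(a) give
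$$D\varphi^t\,\mathcal C_R\subset\mathcal C_{C_1(1+Re^{-\lambda t})}\qquad(t\ge0)\tag{A.4}$$
for a constant $C_1$. Consequently, $D\varphi^t$ multiplies area on any plane in $\mathcal C_R$ by a factor comparable to $|\det B^t|$, with constants depending on $R$.

We also have
$$\|{\wedge^2}D\varphi^t\|\le C|\det B^t|.\tag{A.5}$$
To see this, note that $D\varphi^t$ has norm at most $C\|B^t\|$ on $(E^s)^\perp$, by (A.4), and at most $C/\|(B^t)^{-1}\|$ on $E^s$. Since $B^t$ acts on a plane, $|\det B^t|=\|B^t\|/\|(B^t)^{-1}\|$. This bounds wedges with at least one factor in $E^s$. The area estimate above handles the plane $(E^s)^\perp$.

**Lemma A.2.** *For each $R$ there are $r_0,C>0$ with the following property. Let $\Sigma\subset\mathcal X$ be a Borel subset of an embedded $C^1$ surface. Suppose that, at each $u\in\Sigma$, the tangent plane and all chords $u'-u$ with $u'\in\Sigma$ lie in $\mathcal C_R(u)$. If $\operatorname{diam}\varphi^j\Sigma\le r_0$ for $j=0,\dots,n$, then*
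$$\operatorname{area}\Sigma\le Ce^{-\lambda n}(\operatorname{diam}\varphi^n\Sigma)^2.$$

*Proof.* Enlarge $R$ so that $R\ge4C_1$. By (A.4), there is an integer $n_0$ with $D\varphi^{n_0}\mathcal C_R\subset\mathcal C_{R/2}$.

For $j\le n_0$, a chord $v$ is mapped to $D\varphi^jv+O(|v|^2)$, and $D\varphi^j$ has a bounded inverse. If $r_0$ is small, chords therefore lie in $\mathcal C_R$ at multiples of $n_0$, and in a fixed larger cone at all integer times up to $n$. The same holds for tangent planes.

Fix $\bar u\in\varphi^n\Sigma$ and project orthogonally onto $E^s(\bar u)^\perp$. By uniform continuity of $E^s$, for small $r_0$ this projection shortens chords and tangent vectors of $\varphi^n\Sigma$ by at most a constant factor. In particular it is injective on $\varphi^n\Sigma$, and
$$\operatorname{area}\varphi^n\Sigma\le C(\operatorname{diam}\varphi^n\Sigma)^2.$$
Area expansion gives $\operatorname{area}\varphi^n\Sigma\ge ce^{\lambda n}\operatorname{area}\Sigma$. ∎

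*Step 1: a moving frame.* By Assumption 4.3(c), we can cover $\Theta\times\mathcal X_0$ by finitely many products of a parameter neighbourhood and a cube, with the following property. Each cube has a unit edge direction $v_0$ such that, on a slightly larger cube inside $\mathcal X$, we have $|f\wedge v_0|\ge c$ and $\operatorname{span}(f,v_0)$ lies in a fixed cone. It suffices to work in one such product.

Put
$$A_k=DF(x_k),\qquad f_k=f(x_k),\qquad v_k=DF^k(x_0)v_0,\qquad N_k=f_k\wedge v_k,\qquad a_k=|N_k|.$$
Since $A_kf_k=f_{k+1}$, the planes $\Pi_k=\operatorname{span}(f_k,v_k)$ are invariant. They lie in a fixed cone by (A.4). Hence, for $j\le k$,
$$c\le a_j\le Ce^{-\lambda(k-j)}a_k,\qquad \|{\wedge^2}DF^{k-j}(x_j)\|\le Ca_k/a_j.\tag{A.6}$$
Also $e^{-L_f}\le|f_{k+1}|/|f_k|\le e^{L_f}$.

Write $v_k=t_kf_k+n_k$ with $n_k\perp f_k$. Then
$$|n_k|=\frac{a_k}{|f_k|},\qquad A_kn_k=n_{k+1}+(t_{k+1}-t_k)f_{k+1},\qquad |t_{k+1}-t_k|\le\frac{Ca_k}{|f_k|^2}.\tag{A.7}$$

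*Step 2: the condition number.* Let $m_T=\min_{k\le T}|f_k|$. We claim that
$$\kappa_T\le CT\,m_T^{-2}.\tag{A.8}$$

Split the equation $Le=g$ along $E^s\oplus\Pi_k$. This splitting is invariant and has uniformly bounded projections. Solving the stable part forwards from zero gives a solution of norm at most $C|g|$.

Write the planar part of $g_k$ as $b_k'f_{k+1}+c_k'n_{k+1}$. Then $|b_k'|\le C|g_k|/m_T$ and $|c_k'|\le C|g_k|/a_{k+1}$. By (A.7), the vector $e_k=b_kf_k+c_kn_k$ solves the planar equation if
$$c_{k+1}=c_k+c_k',\qquad b_{k+1}=b_k+(t_{k+1}-t_k)c_k+b_k'.$$

Take $c_T=0$. By (A.6),
$$a_k|c_k|\le C\sum_{j\ge k}e^{-\lambda(j-k)}|g_j|,$$
so the sequence $(a_kc_k)$ has Euclidean norm at most $C|g|$. In particular, $(c_kn_k)$ has norm at most $C|g|/m_T$.

Take $b_0=0$. By (A.7), the increments of $(b_k)$ have Euclidean norm at most $Cm_T^{-2}|g|$. Summation costs a factor of at most $T$. This proves (A.8).

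*Step 3: distortion before the first close approach.* We shall show that, for small $r$,
$$\mathbb P[m_T<r]\le CT\,r^{\lambda/(4L_f)}.\tag{A.9}$$
The argument is a distortion and covering argument of the type usual in hyperbolic dynamics, stopped at the first close approach to an equilibrium.

Restrict to a segment $x_0(w)=\bar x+wv_0$ in the cube, so that $v_k=\partial_wx_k$. For an integer $t\le T$, let
$$E_t=\{w:\ |f_j|\ge r\text{ for }j<t,\ \ |f_t|<r\}.$$
Put $n=\lfloor\log(1/r)/(4L_f)\rfloor$ and $s=t-n$. We have $|f_t|\ge ce^{-L_ft}$. So if $r$ is small and $E_t$ is nonempty, then $1\le s<t$.

At any $w$ where $\min_{j\le s}|f_j|\ge r/2$, summing (A.7) and using (A.6) gives
$$\frac{|v_j|}{|f_j|}\le\frac{Ca_j}{r^2}\le Ce^{-\lambda(s-j)}\frac{a_s}{r^2}\qquad(j\le s).$$
Next differentiate the recursion $N_{j+1}=({\wedge^2}A_j)N_j$ in $w$. We have $|\partial_wN_0|\le C$ and $\|\partial_w({\wedge^2}A_j)\|\le C|v_j|$. By (A.6),
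$$|\partial_wN_s|\le Ca_s\Big(1+\sum_{j<s}|v_j|\Big).$$
Together, these estimates yield
$$\frac{|\partial_wN_s|}{a_s}+\frac{|\partial_wx_s|}{|f_s|}+\max_{j\le s}\big|\partial_w\log|f_j|\big|\le\frac{Ca_s}{r^2}.\tag{A.10}$$

Fix $w_*\in E_t$, and write $x_*,f_*,n_*,N_*,a_*$ for the values at time $s$ and $w=w_*$. For a small constant $\varepsilon$, independent of $r$ and $t$, let
$$I=\{w:|w-w_*|\le\varepsilon r^2/a_*\}.$$
The corresponding segment lies in the larger cube.

Consider the maximal subinterval of $I$ about $w_*$ on which $\min_{j\le s}|f_j|\ge r/2$ and $a_s\le2a_*$. By (A.10), these quantities vary there by factors $1+O(\varepsilon)$. The subinterval is therefore all of $I$, and on $I$,
$$N_s=N_*+O(\varepsilon a_*),\qquad x_s=x_*+O(\varepsilon|f_*|).$$

*Step 4: only a small fraction of $I$ lies in $E_t$.* Within distance $O(\varepsilon|f_*|)$ of $x_*$ we have $f=f_*+O(\varepsilon|f_*|)$. Hence there is a $C^1$ function $\vartheta(w)=O(\varepsilon)$ on $I$ such that
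$$u(w)=\varphi^{s+\vartheta(w)}(x_0(w))\in x_*+f_*^\perp.$$
Then $u'\perp f_*$, and
$$f(u)\wedge u'=({\wedge^2}D\varphi^\vartheta)N_s=N_*+O(\varepsilon a_*).$$
On $f_*^\perp$, the map $v\mapsto f_*\wedge v$ is $|f_*|$ times an isometry. It follows that $u'=n_*+O(\varepsilon|n_*|)$.

Define $\Xi(b,w)=\varphi^b(u(w))$ on $[0,\varepsilon]\times I$. Its partial derivatives are $f_*+O(\varepsilon|f_*|)$ and $n_*+O(\varepsilon|n_*|)$. After rescaling the two variables, its derivative is within $O(\varepsilon)$ of a fixed isometry onto $\Pi_s(w_*)$. For small $\varepsilon$, therefore, $\Xi$ is an embedding whose chords and tangent planes lie in a fixed cone.

The set $\Sigma=\Xi\big([0,\varepsilon]\times(E_t\cap I)\big)$ satisfies
$$\operatorname{area}\Sigma\ge c\,\varepsilon a_*\operatorname{Leb}(E_t\cap I).$$
Since $|f_*|\le e^{L_fn}r\le r^{3/4}$, the sets $\varphi^j\Sigma$ with $j\le n$ have diameter at most $Cr^{1/2}$.

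On $\varphi^n\Sigma$ we have $|f|\le Cr$, by the definition of $E_t$. By Assumption 4.3(b) and compactness, $|f(u_1)-f(u_2)|\ge c|u_1-u_2|$ for nearby points of $\mathcal X$ at which $|f|$ is small. Hence $\operatorname{diam}\varphi^n\Sigma\le Cr$.

Lemma A.2 now gives $\operatorname{area}\Sigma\le Ce^{-\lambda n}r^2$. Since $\varepsilon$ is fixed,
$$\operatorname{Leb}(E_t\cap I)\le Ce^{-\lambda n}\operatorname{Leb}(I).$$

Every point of $E_t$ is the centre of such an interval. Besicovitch's covering theorem provides a subcover with bounded overlap, so $\operatorname{Leb}(E_t)\le Ce^{-\lambda n}$. Summing over $t\le T$, integrating over parallel segments and using that $\rho$ is bounded proves (A.9).

*Step 5: conclusion.* Estimates (A.8) and (A.9) give (4.1) with $a=\lambda/(8L_f)$ when $T/K$ is small. Otherwise (4.1) is trivial. For (4.2), apply Proposition 4.1 with $K=T\,\tau^{-\min\{p,q\}/(2+a)}$. ∎

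### Proof of Theorem 5.1

We use three known results.

1. Almost every real quadratic map is either regular or Collet–Eckmann (Avila and Moreira, 2005). In the regular case, almost every orbit converges to a hyperbolic attracting cycle.
2. A Collet–Eckmann quadratic map has an invariant probability measure $\nu$ with density in $L^s$ for every $s<2$ (Nowicki and van Strien, 1991).
3. For such a map, every completely invariant measurable set has zero or full Lebesgue measure (Blokh and Lyubich, 1991).

In the regular case, $\sup_{j,k}|DF^j(x_k)|<\infty$ for almost every $x_0$. Solving $Le=g$ forwards gives $\kappa_T=O(T)$.

In the Collet–Eckmann case, let $A=\{u\in[0,1]:|DF^j(u)|\le r\}$. Then $\operatorname{Leb}(F^jA)\le r$. Invariance and Hölder's inequality give, uniformly in $j$,
$$\nu(A)\le\nu(F^{-j}F^jA)=\nu(F^jA)\le Cr^{12/25}.$$

Take $r=T^{-17/4}$. By a union bound, the $\nu$-probability that $|DF^j(x_k)|\le r$ for some $j\ge1$ and $k\ge0$ with $j+k\le T$ is at most $CT^{-1/25}$. Apply the Borel–Cantelli lemma along powers of two. For $\nu$-almost every $x_0$, there is then $c(x_0)>0$ such that
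$$|DF^j(x_k)|\ge c(x_0)(j+k)^{-17/4}\qquad\text{for all }j\ge1,\ k\ge0.\tag{A.11}$$

Property (A.11) passes from $x_0$ to $F(x_0)$, and conversely unless $x_0=1/2$. The points with some iterate satisfying (A.11) form a completely invariant set of positive, hence full, Lebesgue measure. Removing the countably many preimages of $1/2$ shows that (A.11) holds Lebesgue almost everywhere.

The backward solution of $Le=g$ is
$$e_k=-\sum_{j=k}^{T-1}\frac{g_j}{DF^{j-k+1}(x_k)},$$
so (A.11) gives $\kappa_T=O(T^{21/4})$. Finally, apply Theorem 3.3 with $K=T^{27/5}$. Then $\mathbb P[\kappa_T>K]\to0$ and $K^2T\,\mathbb E\delta=O(T^{-1/5})$. ∎

### Proof of Theorem 5.2

(a) For small $r>0$, choose an $r$-net in $\mathcal D$ with at most $Cr^{-d}$ points, and let $[\cdot]$ map to a nearest net point. Take $N=\lceil1/r\rceil$ and $\sigma=\sqrt r$. The map $\widehat F=(\Psi^\tau)^N\circ[\cdot]$ is within $Cr$ of $F$ on $\mathcal D$, so (A.3) applies to the chain
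$$z_{k+1}=\widehat F(z_k)+\sigma\xi_k.$$

The model in the statement is $\hat z_k=[z_k]$. Any path at distance less than one from an exact path in $\mathcal X^{T+1}$ lies in $\mathcal D^{T+1}$. Rounding therefore increases the coupling cost by at most $\sqrt{T+1}\,r$. By Lemma A.1 and (4.1),
$$\mathcal E^{\rm M}\le C\big(T(T/K)^a+K^2T\sqrt r\big).$$
With $K=Tr^{-1/(4+2a)}$, this is at most $CT^3r^{\alpha/2}$. Choose $r$ to be a sufficiently large fixed power of $\varepsilon/T$.

(b) Fix $\theta$, a path $z$ and a small constant $c\in(0,1)$. Let $A$ be the set of $x_0\in\mathcal X_0$ whose exact path is within $c$ of $z$. Then $\operatorname{diam}\varphi^jA\le2c$ for $j\le T$.

If $A$ is nonempty, choose $\bar u\in A$ and slice $A$ by planes parallel to $E^s(\bar u)^\perp$. For small $c$, Lemma A.2 applies to each slice with $R=1$, and bounds its area by $Ce^{-\lambda T}$. By Fubini's theorem, $A$ has conditional prior probability at most $Ce^{-\lambda T}$.

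For each $\omega$, it follows that with prior probability at least $1-C2^be^{-\lambda T}$, the exact path is at distance at least $c$ from every model path with the same parameter. The sample posterior is carried by the model paths, so $\mathcal W(\mu,\mu^{\rm S})$ is at least $c$ times the $\mu$-probability of this event. Averaging over $y$ and using $\mathbb E_y\mu=Q$ completes the proof. ∎
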